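# A NOTE ON THE LIMIT LAWS OF CONDITIONAL EXTREMES BEYOND THE THREE CLASSICAL TYPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M_{n,k}$ be the largest response among the $k\sim bn^{\alpha}$ nearest neighbors of a fixed point $x_0\in\mathbb R^d$ in an i.i.d. sample from $(X,Z)$, where $0<\alpha<1$. Assume that the density of $X$ is positive at $x_0$, and that it and the conditional distribution function of $Z$ are smooth of order $s$ in $x$, the latter uniformly in $z$. For $\alpha\le s/(s+d)$ we find all non-degenerate limit laws of $M_{n,k}$ under linear normalization. They are transforms of the extreme value laws, indexed by polynomials that are nonnegative on the half-line, together with some laws having atoms when $\alpha=2j/(2j+d)$. For $\alpha>s/(s+d)$ every distribution is a limit law. In particular, for $d=1$ and $s\ge2$, the known range $\alpha<2/3$ for the three classical types cannot be enlarged.

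Key words: nearest neighbor, conditional extremes, induced order statistics, extremal types theorem.

## 1. INTRODUCTION AND FORMULATION OF THE PROBLEM

The linearly normalized maximum of an i.i.d. sequence has only three types of non-degenerate limit; see Leadbetter, Lindgren and Rootzén (1983). This note determines what replaces that theorem for the maximum over the nearest neighbors of a given point.

Let $(X_1,Z_1),\dots,(X_n,Z_n)$ be independent copies of $(X,Z)\in\mathbb R^d\times\mathbb R$. Write $f$ for the density of $X$ and $G(z|x)$ for the conditional distribution function (d.f.) of $Z$. Fix $x_0$, arrange the pairs by increasing Euclidean distance $Y_i=|X_i-x_0|$, and let $Z_{n,1},\dots,Z_{n,n}$ be the responses in that order. Put

$$M_{n,k}=\max\{Z_{n,1},\dots,Z_{n,k}\},\qquad k=k(n)\sim bn^{\alpha},$$

where $b>0$ and $0<\alpha<1$ are fixed. We ask which non-degenerate d.f.'s $H$ can satisfy

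$$P\big(a_n(M_{n,k}-b_n)\le z\big)\xrightarrow{w}H(z)\tag{1.1}$$

for some $a_n>0$ and $b_n$.

For $d=1$ and $\frac12\le\alpha<\frac23$, Gangopadhyay (1995) showed under second order smoothness in $x$ that $M_{n,k}$ behaves like the maximum of $k$ independent draws from $G(\cdot|x_0)$. Hence $H$ is of a classical type. The whole vector $(Z_{n,1},\dots,Z_{n,k})$ is known to be approximately i.i.d. for $k=o(n^{4/(d+4)})$ under a multiplicative expansion of the joint density (Falk, Hüsler and Reiss, 2010, Theorem 3.5.2). The same holds for $k=o(n^{2/(d+2)})$ under differentiability in quadratic mean and a regular design (Bugni, Canay and Kim, 2026). These results do not describe the limits once the i.i.d. approximation fails.

Nagaraja and David (1994) studied the largest response attached to the $k$ largest covariates, for $k$ fixed or proportional to $n$. Non-classical limits for particular mixtures with varying weights were found by Panov and Morozova (2021). Products of extreme value laws arise for maxima from several populations (Sreehari, 2009; Cao and Zhang, 2021). Such products occur below too, but they do not exhaust the limits. To our knowledge the classification given here is new.

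For an integer $s\ge1$, our assumptions are the following.

1. $f(x_0)>0$, and $f$ is $s$ times continuously differentiable near $x_0$.

2. (a) On a neighborhood of $x_0$ not depending on $z$, $G(z|\cdot)$ is $s$ times continuously differentiable, and its partial derivatives of order at most $s$ are bounded uniformly in $z\in\mathbb R$.

   (b) The partial derivatives of order $s$ are continuous at $x_0$, uniformly in $z$.

For $d=1$ and $s=2$ these are essentially Gangopadhyay's assumptions, except that he restricts $z$ to a neighborhood of the right end point $Z_F$ of $G(\cdot|x_0)$. Here a half-line $z\ge z_0$ with $z_0<Z_F$ would suffice, since replacing $Z$ by $\max(Z,z_0)$ changes $M_{n,k}$ with probability tending to zero.

## 2. THE LIMIT LAWS OF $M_{n,k}$

Define

$$\beta=\frac{1-\alpha}{d},\qquad \theta_j=\alpha-2j\beta=1-(d+2j)\beta,\qquad J=\max\{j:\theta_j\ge0\}.$$

Call $\alpha$ *critical* if $\theta_J=0$, that is, if $\alpha=2J/(2J+d)$. For $d=1$ the critical values are $\frac23,\frac45,\frac67,\dots$.

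Let $\tau=-\log H_0$, where $H_0$ is an extreme value d.f. with any location and scale. Up to location and scale, and for some $\kappa>0$, $\tau$ is one of the following.

- Type I: $\tau(z)=e^{-z}$.
- Type II: $\tau(z)=z^{-\kappa}$ for $z>0$, and $\tau(z)=\infty$ otherwise.
- Type III: $\tau(z)=(-z)^{\kappa}$ for $z<0$, and $\tau(z)=0$ otherwise.

For real $c_0,\dots,c_J$, let

$$\psi(v)=\sum_{j=0}^Jc_jv^{\theta_j},\qquad v>0.$$

We use the conventions $0^0=0$, $\psi(0)=0$ and $\psi(\infty)=\infty$. The pair $(\psi,\tau)$ is *admissible* if

- $\psi$ is non-constant and concave on $(0,\infty)$, and
- when $\alpha$ is critical, $c_J\ge0$, with $c_J=0$ unless $\tau$ is of Type III.

Concavity means that a polynomial is nonnegative on $(0,\infty)$, because

$$-\psi''(v)=v^{\alpha-2}p(v^{-2\beta}),\qquad p(v)=\sum_{j=0}^J\theta_j(1-\theta_j)c_jv^j.\tag{2.1}$$

Since $\psi'(v)\to0$ as $v\to\infty$, an admissible $\psi$ is increasing. It is also unbounded, so $\exp\{-\psi(\tau(z))\}$ is a d.f.

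**Theorem 1**

*Let $\alpha\le s/(s+d)$. A non-degenerate d.f. $H$ occurs in (1.1), for some law of $(X,Z)$ satisfying assumptions 1 and 2, if and only if one of the following holds.*

*(i) $H(z)=\exp\{-\psi(\tau(z))\}$ for an admissible pair $(\psi,\tau)$.*

*(ii) $\alpha$ is critical, and $H$ has a finite left end point which carries an atom.*

*Each such $H$ occurs with $X$ uniform on a ball centered at $x_0$ and with $G(z|x)$ equal, near $x_0$, to a polynomial in $x$ of degree at most $2J$ whose coefficients are bounded in $z$.*

Thus the family (i) gains a parameter at each critical value of $\alpha$. The proof is in Section 3.

**Corollary 1**

*Let $s\ge2$. Assumptions 1 and 2 force every non-degenerate limit in (1.1) to be of a classical type if and only if $\alpha<2/(d+2)$. For each $\alpha\ge2/(d+2)$ there is a counterexample satisfying the assumptions for all $s$.*

**Proof**

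If $\alpha<2/(d+2)$, then $J=0$, and $\exp(-c_0\tau^\alpha)$ is an extreme value d.f. Otherwise apply Theorem 1 with $s$ large and use its polynomial examples. For $\alpha=2/(d+2)$ take a law from (ii). For larger $\alpha$ take $\exp(-e^{-\theta_0z}-e^{-\theta_1z})$. Q.E.D.

**Corollary 2**

*Consider the non-degenerate limits under assumptions 1 and 2, with $\alpha\le s/(s+d)$. If $2/(d+2)<\alpha<4/(d+4)$, each is a product of at most two extreme value d.f.'s. If $\alpha>4/(d+4)$, some are not finite products of extreme value d.f.'s.*

**Proof**

In the first case $J=1$ and $\theta_1>0$, so (2.1) gives $c_0,c_1\ge0$.

In the second case take $p(v)=(1-v)^2$ and $\tau(z)=e^{-z}$, so that $c_1<0$. Suppose $H$ were a finite product. It has no Type II factor, since $H>0$. For large $z$ it equals the product of its Type I factors, and by analyticity this holds for all $z$. Then $-\log H$ is a sum of exponentials with positive coefficients, which contradicts $c_1<0$. Q.E.D.

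The next theorem shows that the range of $\alpha$ in Theorem 1 is exact. Beyond it, the assumptions place no restriction on the limit.

**Theorem 2**

*Let $s/(s+d)<\alpha<1$, and let $H$ be any d.f. There is a law of $(X,Z)$ satisfying assumptions 1 and 2, with conditional densities and with $G(\cdot|x_0)$ standard normal, for which (1.1) holds with $a_n=1$.*

We can also say when a given limit of the form (i) occurs. Let $v_d$ be the volume of the unit ball, and put $h=\{b/(v_df(x_0))\}^{1/d}$. Let $P_{u,i}(x)$ be the homogeneous term of degree $i$ in the Taylor expansion of $f(x_0+x)\{1-G(u|x_0+x)\}$ at $x=0$. For $2j\le s$ define

$$S_j(u)=h^{d+2j}\int_{|x|\le1}P_{u,2j}(x)\,dx.$$

These functions are bounded, and $S_0(u)=b\{1-G(u|x_0)\}$. Note that $\alpha\le s/(s+d)$ is the same as $\alpha\le s\beta$, and implies $2J\le s$.

**Theorem 3**

*Suppose assumptions 1 and 2 hold, $\alpha\le s/(s+d)$, and $H$ is of the form (i). Then (1.1) holds if and only if, for some admissible pair $(\psi,\tau)$ representing $H$,*

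$$n^{\theta_j}S_j(b_n+z/a_n)\to c_j\tau(z)^{\theta_j},\qquad j=0,\dots,J,$$

*at every continuity point $z$ of $H$ with $H(z)>0$.*

For $J=0$ this is the usual criterion for i.i.d. maxima. Theorems 2 and 3 are proved in Section 4.

**Example**

Let $X$ be uniform on $[-1,1]$, $x_0=0$ and $k=[n^{5/6}]$. Given $X=x$, let $Z$ have density $e^{-z}(e^{-2z}-x^2)^2$ on $z>0$, with the remaining mass uniform on $(-1,0)$. Then $G(\cdot|0)$ has an exactly exponential tail. Nevertheless, Lemma 1(c) below gives

$$P\big(M_{n,k}-\tfrac16\log n\le z\big)\to\exp\big(-\tfrac15e^{-5z}+\tfrac29e^{-3z}-\tfrac15e^{-z}\big).$$

The maximum of $k$ independent draws from $G(\cdot|0)$ produces only the first term of the exponent.

## 3. PROOF OF THEOREM 1

Lemma 1 expresses the law of $M_{n,k}$ through the functions $S_j$. Lemma 2 compares different sample sizes and obtains a functional equation for $H$, which takes the place of max-stability. Lemmas 3 and 4 solve that equation.

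Put $h_n=hn^{-\beta}$ and

$$N_n(y,u)=nP(|X-x_0|\le yh_n,\ Z>u),\qquad y>0.$$

The number of $Y_i$ not exceeding $yh_n$ is binomial with mean asymptotic to $y^dk$. So if $y<1<y'$, the $k$-th smallest $Y_i$ lies between $yh_n$ and $y'h_n$ with probability tending to one. Since $|(1-r)^n-e^{-nr}|\le1/n$ for $0\le r\le1$, we have, uniformly in $u$,

$$e^{-N_n(y',u)}-o(1)\le P(M_{n,k}\le u)\le e^{-N_n(y,u)}+o(1).\tag{3.1}$$

This holds under assumption 1 for every $\alpha\in(0,1)$. In the rest of this section both assumptions hold and $\alpha\le s/(s+d)$.

**Lemma 1**

*The following hold uniformly in $u$.*

*(a) $N_n(y,u)=\sum_{j=0}^Jy^{d+2j}n^{\theta_j}S_j(u)+o(1)$, uniformly for bounded $y$.*

*(b) For each $y>0$, $\max_{j\le J}n^{\theta_j}|S_j(u)|\le C_yN_n(y,u)+o(1)$. Consequently $N_n(y',u)\le C_{y,y'}N_n(y,u)+o(1)$ for all $y,y'>0$.*

*(c) $P(M_{n,k}\le u)=\exp\{-N_n(1,u)\}+o(1)$.*

**Proof**

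Integrate the Taylor expansion of order $s$ over the ball of radius $yh_n$, and multiply by $n$. Terms of odd degree vanish. The term of degree $2j$ gives $y^{d+2j}n^{\theta_j}S_j(u)$, which is $o(1)$ if $j>J$. The remainder is $o(nh_n^{d+s})=o(n^{\alpha-s\beta})=o(1)$, uniformly in $u$. This proves (a).

Choose distinct $y_0,\dots,y_J$ in $(0,y]$. The matrix $(y_i^{d+2j})$ is invertible. So by (a) there are constants $e_{ji}$ with

$$n^{\theta_j}S_j(u)=\sum_{i=0}^Je_{ji}N_n(y_i,u)+o(1).\tag{3.2}$$

As $0\le N_n(y_i,u)\le N_n(y,u)$, (b) follows.

For $\frac12\le y\le2$, parts (a) and (b) give

$$|N_n(y,u)-N_n(1,u)|\le C|y-1|N_n(1,u)+o(1).$$

Also $\sup_{v\ge0}|e^{-(1\pm\epsilon)v}-e^{-v}|\to0$ as $\epsilon\to0$. Letting $y,y'\to1$ in (3.1) proves (c). Q.E.D.

We use Khintchine's theorem (Leadbetter et al., 1983, Theorem 1.2.3) in the following form. Suppose $F_n$ are d.f.'s, $A_n$ and $A_n'$ are increasing affine maps, and $F_n\circ A_n\to H$ and $F_n\circ A_n'\to H^*$ weakly, with both limits non-degenerate. Then $A_n^{-1}A_n'$ converges to the unique increasing affine map $B$ with $H^*=H\circ B$.

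Suppose now that (1.1) holds with $H$ non-degenerate. Let $\ell<\omega$ be the end points of $H$, possibly infinite, and write

$$A_nz=b_n+z/a_n,\qquad \Lambda=-\log H,\qquad L_{n,j}(z)=n^{\theta_j}S_j(A_nz).$$

**Lemma 2**

*Every sequence of integers tending to infinity has a subsequence along which $L_{n,j}(z)\to L_j(z)$ for all $z>\ell$ and $j\le J$, with $L_j$ locally bounded. The functions $F_t=\sum_je^{\theta_jt}L_j$, $t\in\mathbb R$, have the following properties.*

*(a) $F_t$ is non-increasing in $z$, and so is $e^{-t}F_t-e^{-t'}F_{t'}$ for $t<t'$.*

*(b) There are increasing affine maps $B_t$ of $(\ell,\omega)$ onto itself, continuous in $t$ and with $B_0$ the identity, such that for each $t$*

$$\Lambda(B_tz)=\sum_{j=0}^Je^{\theta_jt}L_j(z)\qquad\text{for almost all }z>\ell.\tag{3.3}$$

*(c) If $n'/n\to e^t$ along the subsequence, then $A_{n'}^{-1}A_n\to B_t$.*

**Proof**

By Lemma 1(c), $N_n(1,A_nz)\to\Lambda(z)\in[0,\infty]$ at continuity points of $H$. Take $y=1$ in (3.2). The monotone functions $N_n(y_i,A_n\cdot)$ are then locally uniformly bounded on $(\ell,\infty)$. Helly's theorem gives a subsequence along which they converge at every point of this interval. By (3.2) the $L_{n,j}$ converge too, and by Lemma 1(a)

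$$e^{-t}F_t(z)=\lim N_n(e^{-\beta t},A_nz).$$

This gives (a), because $N_n(y,u)$ and $N_n(y,u)-N_n(y',u)$, for $y>y'$, are non-increasing in $u$. With Lemma 1(b) it also gives $C_t^{-1}F_0\le F_t\le C_tF_0$ for some finite $C_t$.

Since $F_0=\Lambda$ almost everywhere, the right-continuous version of $e^{-F_t}$, extended by zero to the left of $\ell$, is therefore a d.f. $H_t$ with end points $\ell$ and $\omega$. In particular it is non-degenerate.

Let $n'/n\to e^t$. For $z>\ell$,

$$N_{n'}(1,A_nz)=\sum_j(n'/n)^{\theta_j}L_{n,j}(z)+o(1)\to F_t(z).$$

For $z<\ell$ and large $n$, Lemma 1(b) gives

$$N_{n'}(1,A_nz)\ge(n'/n)N_n(\tfrac12e^{-\beta t},A_nz)\to\infty.$$

So $M_{n',k(n')}$ has limit $H_t$ under the normalization $A_n$, and limit $H$ under $A_{n'}$. Khintchine's theorem gives (c) and $H_t=H\circ B_t$. Finally, $H_t$ is weakly continuous in $t$, so the same theorem shows that $B_t$ is continuous. Q.E.D.

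In the classical proof the maps $B_t$ satisfy a group law in $t$. Equation (3.3) does not supply one, and the next lemma is the substitute.

**Lemma 3**

*If $\ell=-\infty$ and $\omega=\infty$, then either all $B_t$ are translations or they have a common fixed point.*

**Proof**

Write $B_tz=\lambda(t)z+\eta(t)$. We first show that $\lambda$ and $\eta$ are smooth. For $\chi_1,\chi_2\in C_c^\infty$, the map

$$\Psi(\lambda,\eta)=\Big(\int\Lambda(\lambda z+\eta)\chi_i(z)\,dz\Big)_{i=1,2}$$

is smooth for $\lambda>0$. Its Jacobian has rows $-(\int z\chi_i\,d\nu,\ \int\chi_i\,d\nu)$, where $\nu$ is the positive measure $-\Lambda'(\lambda z+\eta)$. The support of $\nu$ is unbounded. So, at any given point $(\lambda,\eta)$, we may choose $\chi_1,\chi_2\ge0$ supported in disjoint intervals with $\int\chi_i\,d\nu>0$, and then the Jacobian is invertible. By (3.3), $\Psi(\lambda(t),\eta(t))$ is smooth in $t$. As $B_t$ is continuous, the inverse function theorem shows that it is smooth.

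Define the polynomial $V_t$, of degree at most one, by $V_t(B_tz)=\partial_tB_tz$. In the sense of distributions, $\partial_t(\Lambda\circ B_t)=(V_t\Lambda')\circ B_t$. By induction,

$$\partial_t^m(\Lambda\circ B_t)=\Big(V_t^m\Lambda^{(m)}+\sum_{i<m}q_{m,i,t}\Lambda^{(i)}\Big)\circ B_t,$$

where $q_{m,i,t}$ is a polynomial of degree at most $i$ with coefficients smooth in $t$. The operator $\prod_j(\partial_t-\theta_j)$ annihilates the right side of (3.3). Hence, for every $t$, $\Lambda$ solves an equation

$$V_t(z)^{J+1}\Lambda^{(J+1)}(z)+\sum_{i=0}^Jq_{i,t}(z)\Lambda^{(i)}(z)=0,\qquad \deg q_{i,t}\le i.\tag{3.4}$$

On an interval where $V_t\ne0$, a distributional solution of (3.4) is a classical analytic solution.

If every $V_t$ is constant, the $B_t$ are translations. Otherwise some $V_{t_0}$ has degree one; let $z_0$ be its zero. If $V_t(z_0)=0$ for all $t$, then $B_tz_0=z_0$ for all $t$, by uniqueness for the equation $\dot z=V_t(z)$.

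It remains to exclude the case that $V_{t_1}(z_0)\ne0$ for some $t_1$. In that case (3.4) at $t_1$ shows that $\Lambda$ extends holomorphically to a disc about $z_0$. Equation (3.4) at $t_0$ has no singular point in $\mathbb C$ other than $z_0$. So $\Lambda$ continues along every ray from $z_0$, and is the restriction of an entire function.

By (3.4) at $t_0$ and the bounds on the degrees, the vector $W(z)=(z^i\Lambda^{(i)}(z))_{0\le i\le J}$ satisfies $|W'(z)|\le C|W(z)|/|z|$ for large complex $z$. Gronwall's inequality along rays shows that $\Lambda$ has polynomial growth. By Liouville's theorem it is a polynomial. This is impossible, since $\Lambda>0$ on $\mathbb R$ and $\Lambda(z)\to0$ as $z\to+\infty$. Q.E.D.

The first step of the next proof is the classical argument for finite-dimensional spaces of translates; compare Anselone and Korevaar (1964).

**Lemma 4**

*Let $\phi:\mathbb R\to(0,\infty)$ be non-increasing and non-constant, and let $g:\mathbb R\to\mathbb R$ be continuous and non-constant. Suppose there are locally integrable $K_j$ such that, for each $t$,*

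$$\phi(w+g(t))=\sum_{j=0}^Je^{\theta_jt}K_j(w)\qquad\text{for almost all }w.\tag{3.5}$$

*Then $\phi(w)=\sum_jc_je^{-\kappa\theta_jw}$ for some $\kappa>0$ and real $c_j$, and $\phi(-\infty)=\infty$. Moreover $g(t)+t/\kappa$ has a finite limit as $t\to\infty$.*

**Proof**

The translates $\phi(\cdot+\gamma)$, for $\gamma$ in an open interval, lie in the span of the $K_j$. Differentiating in $\gamma$ shows that all distributional derivatives of one translate lie in this finite-dimensional space. So $\phi$ solves a linear differential equation with constant coefficients, and

$$\phi(w)=\sum_\mu Q_\mu(w)e^{\mu w}$$

for finitely many distinct complex $\mu$ and non-zero polynomials $Q_\mu$. The equality holds everywhere because $\phi$ is monotone. Solving (3.5) at $t=0,\dots,J$, we may take each $K_j$ to be a linear combination of translates of $\phi$. Then (3.5) also holds everywhere.

As $\phi$ is not periodic, the left side of (3.5) depends on $t$. So the first non-zero $K_j$ has $\theta_j>0$. At a point $w$ where this $K_j$ does not vanish, $\phi(w+g(t))\to\infty$ as $t\to\infty$. Hence $g(t)\to-\infty$ and $\phi(-\infty)=\infty$.

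Let $E$ be the complex span of the functions $e^{\theta_jt}$. Comparing coefficients of $w^{\deg Q_\mu}e^{\mu w}$ in (3.5) shows that $e^{\mu g(t)}\in E$. So there is $\theta(\mu)\in\{\theta_0,\dots,\theta_J\}$ such that $e^{\mu g(t)-\theta(\mu)t}$ has a finite non-zero limit as $t\to\infty$. By continuity of $g$,

$$\mu g(t)-\theta(\mu)t\quad\text{has a finite limit.}$$

Taking imaginary parts shows that $\mu$ is real. Some $\mu$ is non-zero, since a positive monotone polynomial is constant. For this $\mu$, the fact that $g(t)\to-\infty$ gives $\theta(\mu)>0$ and $\mu<0$. So $g(t)+t/\kappa$ converges for some $\kappa>0$, and then $\mu=-\kappa\theta(\mu)$ for every $\mu$.

Finally, suppose $\deg Q_\mu\ge1$. Comparing coefficients of $w^{\deg Q_\mu-1}e^{\mu w}$ gives $g(t)e^{\mu g(t)}\in E$. But this function is asymptotic to a non-zero multiple of $te^{\theta(\mu)t}$, and no member of $E$ is. So every $Q_\mu$ is constant. Q.E.D.

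**Proof of Theorem 1**

*Necessity.* Take a subsequence as in Lemma 2. Suppose first that every $B_t$ is the identity. Then (3.3) gives $L_j=0$ almost everywhere whenever $\theta_j>0$. So $\alpha$ is critical, and $\Lambda=L_J\le\sup|S_J|$ almost everywhere on $(\ell,\infty)$. Thus $H$ is bounded away from zero on $(\ell,\infty)$, which is (ii).

Now suppose that some $B_t$ is not the identity. Since $B_t$ fixes each finite end point, at most one of $\ell,\omega$ is finite. Define a coordinate on $(\ell,\omega)$ by

$$w=\begin{cases}\log(z-\ell)&\text{if }\ell\text{ is finite},\\ -\log(\omega-z)&\text{if }\omega\text{ is finite},\\ z&\text{otherwise.}\end{cases}\tag{3.6}$$

In the first two cases $B_t$ acts as a translation $w\mapsto w+g(t)$. By Lemma 3 this is also true in the third case, unless the $B_t$ have a common fixed point $z_0$. But then Lemma 4, applied to $\phi(w)=\Lambda(z_0+e^w)$, would give $\Lambda(z_0+)=\infty$, contrary to $\ell=-\infty$.

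So Lemma 4 applies to $\phi(w)=\Lambda(z)$, which is non-constant because one end point is infinite. It gives $\Lambda=\psi(\tau)$ on $(\ell,\omega)$ with $\tau=e^{-\kappa w}$. In the three cases of (3.6), $\tau$ is of Type II, III and I respectively. If $\alpha$ is critical, then $c_J=\Lambda(\omega-)$, which is nonnegative and vanishes when $\omega=\infty$.

It remains to prove concavity. On $(\ell,\omega)$ the monotone function $F_t$ equals the continuous function $\phi(w+g(t))$ almost everywhere, hence everywhere. By Lemma 2(a), for $\delta>0$,

$$\phi(w)-e^{-\delta}\phi\big(w+g(t+\delta)-g(t)\big)$$

is non-increasing in $w$. As $t\to\infty$, $g(t+\delta)-g(t)\to-\delta/\kappa$. Putting $v=e^{-\kappa w}$, we find that $\psi(v)-e^{-\delta}\psi(e^\delta v)$ is non-decreasing in $v$. So $\psi'(v)\ge\psi'(e^\delta v)$ for all $v,\delta>0$, and (i) holds.

*Sufficiency.* Take $x_0=0$ and $X$ uniform on the unit ball. Put $\sigma=h^{1/\beta}$, so that $h_n=(\sigma/n)^\beta$. Then, for large $n$,

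$$\frac n\sigma\Big(1+\frac{2j}d\Big)E\big[|X|^{2j};\,|X|\le h_n\big]=(n/\sigma)^{\theta_j}.\tag{3.7}$$

We specify the conditional law only for $|x|\le r_0$, with $r_0$ small. Elsewhere it is arbitrary.

For (i), let $U\ge0$ satisfy

$$P(U<v\,|\,X=x)=\frac1\sigma\sum_{j=0}^J\Big(1+\frac{2j}d\Big)c_j|x|^{2j}v^{\theta_j},\qquad 0<v\le v_0,$$

with the remaining mass uniform on $(v_0,v_0+1)$. Here $|x|^0=1$ for all $x$. Since $1+2j/d=(1-\theta_j)/(1-\alpha)$, the derivative of the right side in $v$ is

$$\frac{v^{\alpha-1}\,p(|x|^2v^{-2\beta})}{\sigma(1-\alpha)}\ge0.$$

The limit of the right side as $v\downarrow0$ is nonnegative, and its value at $v_0$ is at most one if $r_0$ and $v_0$ are small. So this is a probability distribution.

Put $Z=\tau^{-1}(U)$, where $\tau^{-1}(0)=\omega$. The variable $U$ has an atom at zero only when $\omega$ is finite. Then $G(z|x)$ is a polynomial in $x$ of the stated kind. By (3.7), for large $n$,

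$$N_n(1,u)=\psi(n\tau(u)/\sigma)\qquad\text{whenever }\tau(u)\le v_0.$$

For each of the three types there is an increasing affine $A_n$ with $\tau(A_nz)=\sigma\tau(z)/n$. So $N_n(1,A_nz)=\psi(\tau(z))$ for each $z>\ell$ and all large $n$. Lemma 1(c) gives (1.1) for $z>\ell$, and monotonicity gives it for $z\le\ell$.

For (ii), $\Lambda$ is bounded on $[\ell,\infty)$. Let

$$1-G(z|x)=\frac1\sigma\Big(1+\frac{2J}d\Big)|x|^{2J}\Lambda(z),\qquad z\ge\ell,$$

with the remaining mass uniform on $(\ell-1,\ell)$. By (3.7), $N_n(1,z)=\Lambda(z)$ for $z\ge\ell$ and large $n$, while $N_n(1,z)\to\infty$ for $z<\ell$. So (1.1) holds with $a_n=1$ and $b_n=0$. Q.E.D.

## 4. PROOFS OF THEOREMS 2 AND 3

**Proof of Theorem 2**

Again take $x_0=0$, $X$ uniform on the unit ball, and $h_n=(\sigma/n)^\beta$. Put $q=\alpha/\beta$. Then $q>s$ and $nh_n^{d+q}=\sigma$.

Let $\Lambda=-\log H$, and let $W_m$ satisfy $P(W_m>z)=\min\{\Lambda(z)/m,1\}$. Let $W$ be an independent standard normal variable, with d.f. $\Phi$. Let $G_m$ be the d.f. of $m^{2/3}+W_m+W/m$, which has a density. Since $mP(|W|>\epsilon m)\to0$ for each $\epsilon>0$,

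$$m\{1-G_m(m^{2/3}+z')\}\to\Lambda(z)\in[0,\infty]\qquad\text{as }m\to\infty,\ z'\to z,\tag{4.1}$$

at every continuity point $z$ of $H$.

Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{m\in\mathbb Z}\chi(t-m)=1$. Define $\pi_m(0)=0$ and

$$\pi_m(x)=\frac m\sigma\Big(1+\frac qd\Big)|x|^q\chi\Big(\log\frac1{|x|}-m\Big),$$

$$G(z|x)=\Phi(z)+\sum_{m\ge m_0}\pi_m(x)\{G_m(z)-\Phi(z)\}.$$

Each $x$ lies in at most three of the supports of the $\pi_m$. The derivatives of $\pi_m$ of order $i\le s$ are $O(me^{-(q-i)m})$. So for large $m_0$ we have $\sum_{m\ge m_0}\pi_m\le1$, and $G(\cdot|x)$ is a d.f. with a density. Moreover $G(z|x)-\Phi(z)$ and its derivatives of order at most $s$ are bounded and tend to zero as $x\to0$, uniformly in $z$. Hence assumption 2 holds.

Put $m_n=\log(1/h_n)$ and $b_n=m_n^{2/3}$. Fix $y>0$ and a continuity point $z$ of $H$. As $b_n^2$ is of order $(\log n)^{4/3}$, we have $n\{1-\Phi(b_n+z)\}\to0$. Therefore

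$$N_n(y,b_n+z)=\sum_{m\ge m_0}\rho_{n,m}\,m\{1-G_m(b_n+z)\}+o(1),$$

where

$$\rho_{n,m}=\frac nmE\big[\pi_m(X);\,|X|\le yh_n\big].$$

For large $n$ these weights sum to $y^{d+q}$. They vanish for $m<m_n-\log y-1$, and they are $O(e^{-(d+q)(m-m_n)})$.

Hence the indices $m>m_n+m_n^{1/4}$ contribute $o(1)$, both to the sum and to the total weight. For the other indices of non-zero weight, $m^{2/3}-b_n\to0$ uniformly. By (4.1),

$$N_n(y,b_n+z)\to y^{d+q}\Lambda(z).$$

Letting $y,y'\to1$ in (3.1) gives $P(M_{n,k}-b_n\le z)\to H(z)$. Q.E.D.

**Proof of Theorem 3**

Sufficiency follows from Lemma 1(a) and (c), with monotonicity for $z\le\ell$.

For necessity, suppose (1.1) holds. If $z\ge\omega$ is a continuity point, then $N_n(1,A_nz)\to0$, so $L_{n,j}(z)\to0$ by Lemma 1(b). We may therefore work on $(\ell,\omega)$ in the coordinate (3.6), which depends only on $H$.

Since $\Lambda$ is unbounded on $(\ell,\omega)$, every subsequence from Lemma 2 falls under the second case in the proof of Theorem 1. Thus $F_t=\phi(\cdot+g(t))$, where $\phi$ is a fixed sum of real exponentials and $g(0)=0$. We show that $g$ is linear and is the same for all subsequences.

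Fix an exponent $\mu\ne0$ of $\phi$. By linear independence of exponentials, there is a finite linear combination $\Gamma$ of point evaluations such that $\Gamma\phi(\cdot+\gamma)=e^{\mu\gamma}$ for all $\gamma$. Let $\xi_n=(\Gamma L_{n,j})_{0\le j\le J}$. Along a subsequence from Lemma 2, $\xi_n\to\xi$, where

$$\sum_je^{\theta_jt}\xi^{(j)}=e^{\mu g(t)}>0.\tag{4.2}$$

By (3.2), $L_{n,j}$ is, up to $o(1)$, a fixed linear combination of monotone functions whose limits are continuous on $(\ell,\omega)$. So $L_{n,j}\to L_j$ locally uniformly there. If $n'/n\to e^t$, Lemma 2(c) now gives $L_{n',j}\to e^{\theta_jt}L_j(\cdot-g(t))$. As $L_j$ is a linear combination of translates of $\phi$,

$$\xi_{n'}^{(j)}\to e^{\theta_jt-\mu g(t)}\xi^{(j)}=\frac{e^{\theta_jt}\xi^{(j)}}{\sum_ie^{\theta_it}\xi^{(i)}}.\tag{4.3}$$

Put $\zeta_m=\xi_{[e^m]}$. Every subsequence has a further subsequence satisfying (4.2) and (4.3). It follows that $\zeta_m$ is bounded, that its coordinates sum to $1+o(1)$, and that

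$$\zeta_{m+1}^{(j)}=\lambda_me^{\theta_j}\zeta_m^{(j)}+o(1),$$

where $\lambda_m=(\sum_ie^{\theta_i}\zeta_m^{(i)})^{-1}$ eventually lies between two positive constants.

We now argue as in Poincaré's theorem on linear recurrences. Let $i$ be the least index with $\limsup|\zeta_m^{(i)}|>0$, and put

$$R_m=\max_{j>i}|\zeta_m^{(j)}|\big/|\zeta_m^{(i)}|.$$

An empty maximum is zero, and $R_m=\infty$ if the denominator vanishes. For some $K\ge1$, $R_m\le K$ infinitely often. When $m$ is large and $R_m\le K$, the coordinate $\zeta_m^{(i)}$ is bounded away from zero, because the coordinates sum to $1+o(1)$. For such $m$,

$$R_{m+1}\le e^{-2\beta}R_m+o(1).$$

So $R_m\le K$ from some point on, and then $R_m\to0$. Thus $\zeta_m$ converges to the $i$-th unit vector.

Take any subsequence from Lemma 2, and let $n'=[e^{[\log n]}]$. Along a further subsequence, $n'/n$ converges to a positive limit. By (4.3) and (4.2), $\xi$ is then also the $i$-th unit vector. Hence $g(t)=\theta_it/\mu=-t/\kappa$, where $\kappa$ does not depend on the subsequence.

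Let $(\psi,\tau)$ be the admissible pair given by the proof of Theorem 1 for this $\kappa$. Then, for all $t$,

$$\sum_je^{\theta_jt}L_j=\phi(\cdot-t/\kappa)=\sum_je^{\theta_jt}c_j\tau^{\theta_j}.$$

So every subsequential limit $L_j$ equals $c_j\tau^{\theta_j}$ on $(\ell,\omega)$, and the full sequence converges. Q.E.D.
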